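# A short proof of the cost bound for multifidelity Monte Carlo estimation under multilevel rate assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** Peherstorfer, Gunzburger, and Willcox proved that the multifidelity Monte Carlo estimator reaches a mean-squared error of order $\epsilon$ at costs of order $\epsilon^{-1}$. Their theorem assumes that the bias decays geometrically, that the variances of the level differences decay at a higher geometric rate than the costs grow, and that the ordering conditions of the method hold. It ignores the rounding of the numbers of samples. We prove the same theorem by comparing the estimator with one explicit competitor, whose analysis takes only the triangle inequality and two geometric series. The proof is self-contained, needs no decay estimate for correlation coefficients, and does not use uniform bounds on the model variances.

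**Keywords** multifidelity · multilevel · Monte Carlo · control variates · cost bounds

## 1 Introduction

Estimating the expected output of a model with random inputs is expensive when every sample requires an accurate numerical solve. Multilevel Monte Carlo [3,4,6] reduces the costs by moving most of the samples to coarse discretizations. The multifidelity Monte Carlo (MFMC) method [8,11] uses cheap models as control variates. It evaluates all models on one stream of samples, and it chooses the coefficients and the numbers of samples that minimize the variance for a given budget.

Peherstorfer, Gunzburger, and Willcox [10, Theorem 1] analyzed MFMC under the rate assumptions of multilevel Monte Carlo, in the regime where variance decay outpaces cost growth. Assuming also uniform variance bounds and the ordering conditions of MFMC, and ignoring rounding, they showed that costs of order $\epsilon^{-1}$ suffice for a mean-squared error (MSE) of order $\epsilon$. Their proof has three stages. The first bounds the variance of the difference of two distant levels, through an induction, a recursively defined sequence, and an infinite product. The second converts this into a decay rate for increments of squared correlation coefficients, using the uniform lower bound on the variances. The third inserts that rate into the variance formula of [11].

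Our contribution is a proof that needs none of these estimates. Because MFMC minimizes the variance, it is enough to exhibit one good choice of parameters. We set all coefficients to one and let the numbers of samples decrease geometrically. The estimator then becomes a sum of averages of level differences, and its standard deviation is at most the sum of their standard deviations. The minimizing property is due to [11] and involves no rates. We include a short proof of it, so that the argument depends on no cited result.

The ingredients have precedents. Schaden and Ullmann [14, Theorem 3.1] bound the costs of optimal multilevel linear unbiased estimators by comparison with explicit estimators, and we take this strategy from them. Their bound does not transfer to MFMC, which optimizes over a smaller class that excludes the multilevel estimator with independent levels. The formal similarity of the two estimators, and the different dependence of their samples, are discussed in [9, Section 2.3]. Our competitor uses the sample ratios of [3,4] but reuses samples across levels, as is also done in [12]. The triangle inequality is a familiar tool for dependent levels, see, e.g., [2], and the product of costs and variance is a classical measure of efficiency [5]. The only earlier proof of the theorem that we know is the one in [10]; we have not been able to compare our argument with the related thesis [13].

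Section 2 fixes the assumptions and defines the estimator. Section 3 proves the theorem and then treats slower variance decay and rounding. Section 4 concludes.

## 2 Problem setup

Section 2.1 lists the assumptions on the models, numbered as in [10]. Sections 2.2 and 2.3 define the estimators.

### 2.1 Preliminaries

Let $Z$ be a random input, let $Q(Z)$ be an integrable real output, and let $Q_1,Q_2,\dots$ approximate $Q$. One evaluation of $Q_\ell$ has costs $w_\ell>0$. We write
$$\|f\|=\operatorname{Var}[f(Z)]^{1/2}.$$
A standard deviation is the $L^2$ norm of a centered random variable, so it satisfies the triangle inequality whatever the dependence between the summands.

Throughout, each $\sigma_\ell=\|Q_\ell\|$, $\ell\ge1$, is positive and finite, and $\rho_{L,\ell}$ is the correlation coefficient of $Q_L(Z)$ and $Q_\ell(Z)$. We set $Q_0=0$ and $\sigma_0=\rho_{L,0}=0$. In the following assumptions, $s>1$, all rates and constants are positive, and $\ell$ ranges over $1,2,\dots$.

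**Assumption 1** $\;|\mathbb E[Q(Z)-Q_\ell(Z)]|\le\kappa_1s^{-\alpha\ell}$.

**Assumption 2** $\;w_\ell\le\kappa_3s^{\gamma\ell}$.

**Assumption 3** $\;\sigma_{\rm low}\le\sigma_\ell\le\sigma_{\rm up}$.

**Assumption 4** $\;\|Q_\ell-Q_{\ell-1}\|^2\le\kappa_2s^{-\beta\ell}$.

**Assumption 5** $\;\beta>\gamma$.

If Assumption 4 is given only for $\ell\ge2$, replacing $\kappa_2$ by $\max\{\kappa_2,s^\beta\sigma_1^2\}$ extends it to $\ell=1$.

An estimator $\widehat Q$ has MSE $e(\widehat Q)=\mathbb E[(\widehat Q-\mathbb E[Q(Z)])^2]$, and $c(\widehat Q)$ denotes the total costs of its model evaluations. For a tolerance $\epsilon>0$, the finest level is
$$L=\max\Big\{1,\ \big\lceil\alpha^{-1}\log_s\big(\sqrt2\,\kappa_1\epsilon^{-1/2}\big)\big\rceil\Big\}.\tag{1}$$
This is the level used in [10], with the maximum added so that a level exists for large $\epsilon$. The notation $x\lesssim y$ means $x\le Cy$ with $C$ independent of $\epsilon$ and of the levels.

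### 2.2 Basic Monte Carlo estimation

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Call an integer vector $\boldsymbol m$ *admissible* if $m_1\ge\dots\ge m_L\ge1$. For such a vector, define the sample averages
$$A_\ell f=\frac1{m_\ell}\sum_{i=1}^{m_\ell}f(Z_i),\qquad \ell=1,\dots,L,$$
with the conventions $A_0=0$ and $1/m_0=0$. Then
$$\operatorname{Cov}[A_\ell f,A_kg]=\frac{\operatorname{Cov}[f(Z),g(Z)]}{m_{\min\{\ell,k\}}},\qquad 0\le \ell,k\le L.\tag{2}$$
Indeed, for $1\le\ell\le k$ the two averages share $m_k$ samples, and each contributes $\operatorname{Cov}[f(Z),g(Z)]/(m_\ell m_k)$.

### 2.3 Multifidelity Monte Carlo estimation

For admissible $\boldsymbol m$ and coefficients $\boldsymbol a\in\mathbb R^{L-1}$, let
$$\widehat Q_{\boldsymbol m,\boldsymbol a}=A_LQ_L+\sum_{\ell=1}^{L-1}a_\ell\,(A_\ell Q_\ell-A_{\ell+1}Q_\ell).\tag{3}$$
This estimator has mean $\mathbb E[Q_L(Z)]$. It evaluates $Q_\ell$ at the first $m_\ell$ samples, so its costs are $\sum_\ell w_\ell m_\ell$.

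Put $\delta_\ell=\sigma_L^2(\rho_{L,\ell}^2-\rho_{L,\ell-1}^2)$ for $\ell=1,\dots,L$. The MFMC method imposes two ordering conditions.

**Assumption 6** $\;0<|\rho_{L,1}|<\dots<|\rho_{L,L}|$.

**Assumption 7** $\;w_{\ell+1}/w_\ell>\delta_{\ell+1}/\delta_\ell$ for $\ell=1,\dots,L-1$.

The condition $\rho_{L,1}\ne0$ is implicit in [10], where $\rho_{L,1}^2$ is a denominator in Assumption 7. For a budget $p>0$, the MFMC parameters are
$$a^{\rm MF}_\ell=\frac{\rho_{L,\ell}\sigma_L}{\sigma_\ell},\qquad m^{\rm MF}_\ell=\frac pS\sqrt{\frac{\delta_\ell}{w_\ell}},\qquad\text{where}\quad S=\sum_{\ell=1}^L\sqrt{w_\ell\delta_\ell}.\tag{4}$$
These are the parameters of [10, Section 2.4]: the ratios $m_\ell^{\rm MF}/m_L^{\rm MF}$ are the numbers $r_\ell$ given there, and $\sum_\ell w_\ell m_\ell^{\rm MF}=p$. Assumptions 6 and 7 make $m_\ell^{\rm MF}$ positive and decreasing in $\ell$.

With the coefficients $\boldsymbol a^{\rm MF}$, the variance of (3) is
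$$v(\boldsymbol m)=\sum_{\ell=1}^L\frac{\delta_\ell}{m_\ell},$$
as Lemma 1 verifies. Ignoring rounding, as in [10], means evaluating the formulas for variance and costs at the real vector $\boldsymbol m^{\rm MF}$. With this convention, the MFMC estimator $\widehat Q^{\rm MF}$ has
$$c(\widehat Q^{\rm MF})=p,\qquad e(\widehat Q^{\rm MF})=v(\boldsymbol m^{\rm MF})+\big(\mathbb E[Q(Z)-Q_L(Z)]\big)^2.\tag{5}$$
By (4), $v(\boldsymbol m^{\rm MF})=S^2/p$. This equals $\delta_Lp/((m_L^{\rm MF})^2w_L)$, the expression for the variance used in [10].

## 3 Efficiency of the multifidelity Monte Carlo estimator

The last assertion of the following theorem is [10, Theorem 1]. Section 3.1 establishes the minimizing property of MFMC, and Section 3.2 deduces the theorem from it.

**Theorem 1** *Let $\epsilon>0$, let $L$ be given by (1), and let Assumptions 1, 2, and 4–7 hold. Set*
$$q=s^{(\gamma-\beta)/4}<1,\qquad K=2\kappa_2\kappa_3\,\frac{q^2}{1-q^2}\Big(\frac q{1-q}\Big)^2.$$
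*For every budget $p>0$, the MFMC estimator with unrounded numbers of samples has costs $p$ and satisfies*
$$e(\widehat Q^{\rm MF})\le\frac\epsilon2+\frac Kp.\tag{6}$$
*In particular, if Assumption 3 also holds and*
$$p=\kappa_4\epsilon^{-1},\qquad \kappa_4=2\frac{\sigma_{\rm up}^2}{\sigma_{\rm low}^2}\bigg(\frac{s^{(\gamma-\beta)/2}}{1-s^{(\gamma-\beta)/2}}\bigg)^2,$$
*then $e(\widehat Q^{\rm MF})\lesssim\epsilon$ and $c(\widehat Q^{\rm MF})\lesssim\epsilon^{-1}$.*

Assumption 3 serves only to define $\kappa_4$. By (6), any other positive constant works as well, and $p=2K\epsilon^{-1}$ gives an MSE of at most $\epsilon$.

### 3.1 Preliminary lemma

The following lemma restates the variance formula and the optimality result of [11, Section 3]. Other derivations of the variance formula are given in [1,7].

**Lemma 1** *Let Assumptions 6 and 7 hold. For every admissible $\boldsymbol m$ and every $\boldsymbol a$, we have $\operatorname{Var}[\widehat Q_{\boldsymbol m,\boldsymbol a}]\ge v(\boldsymbol m)$, with equality for $\boldsymbol a=\boldsymbol a^{\rm MF}$. Moreover,*
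$$p\,v(\boldsymbol m^{\rm MF})\le c(\widehat Q_{\boldsymbol m,\boldsymbol a})\operatorname{Var}[\widehat Q_{\boldsymbol m,\boldsymbol a}].\tag{7}$$

*Proof* With $a_0=0$, regroup (3) as
$$\widehat Q_{\boldsymbol m,\boldsymbol a}=\sum_{\ell=1}^L(A_\ell-A_{\ell-1})(Q_L-a_{\ell-1}Q_{\ell-1}).$$
By (2), the covariance of $(A_\ell-A_{\ell-1})f$ and $A_kg$ is zero for $k<\ell$, and it is $(1/m_\ell-1/m_{\ell-1})\operatorname{Cov}[f(Z),g(Z)]$ for all $k\ge\ell$. The summands are therefore uncorrelated, and
$$\operatorname{Var}[\widehat Q_{\boldsymbol m,\boldsymbol a}]=\sum_{\ell=1}^L\Big(\frac1{m_\ell}-\frac1{m_{\ell-1}}\Big)\|Q_L-a_{\ell-1}Q_{\ell-1}\|^2.\tag{8}$$
Expanding the square gives
$$\|Q_L-aQ_\ell\|^2=\sigma_L^2(1-\rho_{L,\ell}^2)+(a\sigma_\ell-\rho_{L,\ell}\sigma_L)^2,\qquad a\in\mathbb R,\quad 0\le\ell<L.\tag{9}$$
Thus the $\ell$th squared norm in (8) is at least $\sigma_L^2(1-\rho_{L,\ell-1}^2)=\delta_\ell+\dots+\delta_L$, with equality for $\boldsymbol a^{\rm MF}$. The weights in (8) are nonnegative, and the first $k$ of them sum to $1/m_k$. Collecting the coefficient of each $\delta_k$ proves the first assertion. Inequality (7) follows because, by Cauchy–Schwarz,
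$$p\,v(\boldsymbol m^{\rm MF})=S^2\le\Big(\sum_{\ell=1}^Lw_\ell m_\ell\Big)\,v(\boldsymbol m).\qquad\square$$

### 3.2 Proof of main theorem

The competitor in (7) need not respect the budget $p$. Only the product of its costs and its variance matters.

*Proof (of Theorem 1)* Put $t=s^{(\beta+\gamma)/2}>1$, so that $s^\gamma/t=s^{-\beta}t=q^2$. Choose $a_\ell=1$ and the admissible numbers of samples $m_\ell=\lceil t^{L-\ell}\rceil$, which lie between $t^{L-\ell}$ and $2t^{L-\ell}$. The estimator (3) becomes
$$\widehat Q=\sum_{\ell=1}^LA_\ell(Q_\ell-Q_{\ell-1}).$$
The triangle inequality and Assumptions 4 and 2 give
$$\operatorname{Var}[\widehat Q]^{1/2}\le\sum_{\ell=1}^L\frac{\|Q_\ell-Q_{\ell-1}\|}{\sqrt{m_\ell}}\le\sqrt{\kappa_2t^{-L}}\,\sum_{\ell=1}^Lq^\ell,\qquad c(\widehat Q)\le2\kappa_3t^L\sum_{\ell=1}^Lq^{2\ell}.$$
Since $q<1$ by Assumption 5, we obtain $c(\widehat Q)\operatorname{Var}[\widehat Q]\le K$. Hence $v(\boldsymbol m^{\rm MF})\le K/p$ by (7). By Assumption 1 and (1), the squared bias is at most $\kappa_1^2s^{-2\alpha L}\le\epsilon/2$. Now (5) gives (6). For $p=\kappa_4\epsilon^{-1}$, the MSE is at most $(1/2+K/\kappa_4)\epsilon$ and the costs are $\kappa_4\epsilon^{-1}$. $\square$

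The two corollaries below are not needed for the theorem. The first recovers [10, Corollary 1]. For $\beta=\gamma$, the comparison above would lose one logarithm, so we estimate $S$ directly. This follows the plan of [10], with the single chain of inequalities (10) in place of both of its lemmata.

**Corollary 1** *Let $0<\epsilon<\mathrm e^{-1}$, let $L$ be given by (1), and let Assumptions 1, 2, 4, 6, and 7 hold with $\beta\le\gamma$. The unrounded MFMC estimator has $e(\widehat Q^{\rm MF})\lesssim\epsilon$ for the budget*
$$p=\begin{cases}\epsilon^{-1}\ln(\epsilon)^2,&\gamma=\beta,\\ \epsilon^{-1-(\gamma-\beta)/(2\alpha)},&\gamma>\beta.\end{cases}$$

*Proof* Use, in turn, $\rho_{L,\ell}^2\le1$, identity (9) with $a=1$, the triangle inequality, and Assumption 4:
$$\sqrt{\delta_\ell}\le\sigma_L\sqrt{1-\rho_{L,\ell-1}^2}\le\|Q_L-Q_{\ell-1}\|\le\sum_{k=\ell}^L\|Q_k-Q_{k-1}\|\le\frac{\sqrt{\kappa_2}\,s^{-\beta\ell/2}}{1-s^{-\beta/2}}.\tag{10}$$
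With Assumption 2, this yields
$$p\,v(\boldsymbol m^{\rm MF})=S^2\le\frac{\kappa_2\kappa_3}{(1-s^{-\beta/2})^2}\Big(\sum_{\ell=1}^Ls^{(\gamma-\beta)\ell/2}\Big)^2.\tag{11}$$
The right-hand side is $\lesssim L^2$ if $\gamma=\beta$, and $\lesssim s^{(\gamma-\beta)L}$ if $\gamma>\beta$. By (1), $L\lesssim|\ln\epsilon|$ and $s^L\lesssim\epsilon^{-1/(2\alpha)}$. In both cases $v(\boldsymbol m^{\rm MF})\lesssim\epsilon$, and the squared bias is again at most $\epsilon/2$. $\square$

Inequalities (10) and (11) hold for all $\beta,\gamma>0$. For $\beta>\gamma$, the sum in (11) is bounded independently of $L$. This gives a second short proof of Theorem 1, with a different constant $K$, that does not use (7).

The second corollary accounts for rounding. It confirms the expectation in [10] that a condition on $\alpha$ then appears. The argument is the usual one from multilevel Monte Carlo [3,4]; see [7, Section 3] for rounding up in MFMC.

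**Corollary 2** *Let $0<\epsilon\le1$, let $L$ be given by (1), and let Assumptions 1, 2, and 4–7 hold. Take $p=\kappa\epsilon^{-1}$ with a fixed $\kappa>0$. The estimator (3) with coefficients $\boldsymbol a^{\rm MF}$ and $m_\ell=\lceil m_\ell^{\rm MF}\rceil$ has MSE $\lesssim\epsilon$ and costs $\lesssim\epsilon^{-1}+\epsilon^{-\gamma/(2\alpha)}$. In particular, its costs are $\lesssim\epsilon^{-1}$ if $2\alpha\ge\gamma$.*

*Proof* The rounded vector is admissible. By Lemma 1, the variance is $v(\boldsymbol m)\le v(\boldsymbol m^{\rm MF})$, so the bound (6) persists. Rounding increases the costs by at most $\sum_{\ell=1}^Lw_\ell\lesssim s^{\gamma L}\lesssim\epsilon^{-\gamma/(2\alpha)}$. $\square$

If $w_\ell\gtrsim s^{\gamma\ell}$, a single evaluation on the level (1) already has costs $\gtrsim\epsilon^{-\gamma/(2\alpha)}$. In that case, $2\alpha\ge\gamma$ is also necessary for costs $\lesssim\epsilon^{-1}$ as $\epsilon\to0$.

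## 4 Conclusions

The family over which MFMC optimizes contains the multilevel telescoping sum with samples shared between levels. When $\beta>\gamma$, the triangle inequality shows that this sum, with geometric numbers of samples, has a product of costs and variance that is bounded independently of the number of levels. Under its ordering conditions, the unrounded MFMC estimator does at least as well. Together with the bias bound, this is the theorem of Peherstorfer, Gunzburger, and Willcox.

## References

1. N. Aretz, M. B. Giles, F. Y. Kuo, D. Nuyens, and K. Willcox. Multifidelity quasi-Monte Carlo methods. arXiv:2612.13726, 2026.
2. A. Bouillon and G. Samaey. Convergence of a single-ensemble multilevel scheme for McKean–Vlasov SDEs. arXiv:2609.10000, 2026.
3. K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Computing and Visualization in Science*, 14(1):3–15, 2011.
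4. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.
5. J. M. Hammersley and D. C. Handscomb. *Monte Carlo Methods*. Methuen, 1964.
6. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, pages 58–67. Springer, 2001.
7. J. Liang. Recursive rounding of sample size estimation for multi-fidelity Monte Carlo. arXiv:2607.29607, 2026.
8. L. Ng and K. Willcox. Multifidelity approaches for optimization under uncertainty. *International Journal for Numerical Methods in Engineering*, 100(10):746–772, 2014.
9. T. A. Oliver, C. S. Simmons, and R. D. Moser. Extensions to multifidelity Monte Carlo methods for simulations of chaotic systems. arXiv:2106.13844, 2021.
10. B. Peherstorfer, M. Gunzburger, and K. Willcox. Convergence analysis of multifidelity Monte Carlo estimation. *Numerische Mathematik*, 139:683–707, 2018.
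11. B. Peherstorfer, K. Willcox, and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. *SIAM Journal on Scientific Computing*, 38(5):A3163–A3194, 2016.
12. P. Robbe, D. Nuyens, and S. Vandewalle. Recycling samples in the multigrid multilevel (quasi-)Monte Carlo method. arXiv:1806.05619, 2018.
13. D. Schaden. *Variance reduction with multilevel estimators*. Dissertation, Technische Universität München, 2021.
14. D. Schaden and E. Ullmann. Asymptotic analysis of multilevel best linear unbiased estimators. arXiv:2012.03658, 2020.
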